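# On the Number of Steps in Smale's 17th Problem: A Polylogarithmic Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $n$ complex homogeneous equations of a common degree $d\ge2$ in $n+1$ unknowns, drawn from the Bombieri–Weyl Gaussian distribution, and let $N$ be the number of coefficients. For $n$ large and $n^{-c}\le\varepsilon\le1/2$, we give a randomized real number algorithm that finds an approximate zero with probability at least $1-\varepsilon$. It uses $(\varepsilon^{-1}\log n)^{O(1)}+O(\log\log N)$ evaluations of the system and its Jacobian, whereas earlier bounds are polynomial in $n$. For fixed $\varepsilon$, the total cost is $N(\log N)^{O(1)}$ and the parallel time is $(\log N)^{O(1)}$.

## 1 Introduction

Shub and Smale [SS93, SS94] measured the cost of solving a polynomial system by the number of Newton steps needed to reach an approximate zero. Beltrán and Pardo [BP08] turned their approach into a uniform algorithm, which gave the first, probabilistic, answer to the 17th problem of [Sma00]. That algorithm succeeds with probability $1-O(\varepsilon)$ after $O(n^5N^2d^3\varepsilon^{-2})$ steps. Each step needs the result of the preceding one, so the number of steps governs both the cost and the parallel time.

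Let $\mathcal H_{(d)}$ be the space of systems $f=[f_1,\dots,f_n]$ of forms of degree $d$ in $X_0,\dots,X_n$, and let $N$ be its dimension. A *Gaussian system* is a standard complex Gaussian vector of $\mathcal H_{(d)}$ for the Bombieri–Weyl product. Equivalently, the $f_i$ are independent and $\mathbb E f_i(x)\overline{f_i(y)}=\langle x,y\rangle^d$. Up to scaling, this is the distribution of [SS94, BP08].

**Problem 1** *Does the number of steps have to grow like a power of $n$?*

The answer is negative. We first give a short form of the result; the precise one is Theorem 2.

**Theorem 1** *For every fixed degree $d\ge2$, a randomized algorithm finds an approximate zero of a Gaussian system, with probability tending to $1$ as $n\to\infty$, using $(\log n)^{O(1)}$ evaluations of the system and its Jacobian.*

### 1.1 Earlier Work and the Obstacles

**Input and output.** We use the real number model of [BCSS98], with square roots and with sampling of Gaussian and uniform variables. The output is an *approximate zero*: a point of $\mathbb P_n(\mathbb C)$ from which the projective Newton iteration converges quadratically from the first step.

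**Homotopy methods.** The bound of [BP08] was lowered to $O(nNd^{3/2})$ steps on average in [BP11], and to $O(nN^{1/2}d^{3/2})$ in [ABBCS16]. Derandomization was studied in [BC11] and achieved in [Lai17]. Lairez [Lai20] obtained $O(n^4d^2)$ steps on average, hence total cost $N^{1+o(1)}$ when both $n$ and $d$ tend to infinity; see also [BCL23]. All these methods follow an exact zero of a moving system. The smallest singular value of the Jacobian is of order $n^{-1/2}$, which forces short steps.

**The scheme used here.** We need no initial pair and follow no zero. We start at $e_0=(1:0:\dots:0)$ and make damped Levenberg–Marquardt steps, with a parameter $\lambda=k/\sqrt n$ that decreases geometrically. Such a step corrects the residual in all but about $k$ singular directions. To each step we add a move along a new, almost singular direction. This move adds fresh noise to the Jacobian and mixes its singular vectors, so that later steps can reach the remaining residual.

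Two difficulties appear when $k$ becomes polylogarithmic. The directions already used are no longer random, but a square system cannot spare them. Moreover, the point reached is not distributed like a random zero, so the integral geometry of [BP08] does not apply to the rest of the way. We meet the first difficulty by blurring the data that the algorithm looks at. We meet the second by a random walk on a complex curve.

**Borrowed ideas.** Descent by orthogonal increments is due to Subag [Sub21]. Montanari and Subag applied it to real systems [MS23], and solved $n-O(\sqrt{n\log n})$ real equations in polynomial time [MS24]. Conditioning on the history of an iteration goes back to Bolthausen [Bol14]. The resolvent computation in Section 3 is the method of characteristics (cf. [vSW19]). The curve in Section 5 is that of Smale's global Newton method [Sma81], and the walk on it is Muller's walk on spheres [Mul56] (cf. [BB12]).

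### 1.2 The Main Statement

**Theorem 2 (Main Result)** *There are absolute constants $c,C>0$ and a randomized algorithm with the following property. Let $n\ge C$, $d\ge2$, $n^{-c}\le\varepsilon\le1/2$, and let $f\in\mathcal H_{(d)}$ be a Gaussian system. With probability at least $1-\varepsilon$, over $f$ and the random choices, the algorithm returns an approximate zero of $f$. It accesses $f$ only through at most*
$$(\varepsilon^{-1}\log n)^C+C\log\log N$$
*evaluations of $f$ and $Df$.*

**Corollary 3** *Under the same hypotheses, the algorithm can be run with $N(\varepsilon^{-1}\log N)^C$ arithmetic operations, in parallel time $(\varepsilon^{-1}\log N)^C$.*

For instance, $n$ random quadrics are solved with probability $1-1/\log n$ in $n^3(\log n)^{O(1)}$ operations. Up to logarithms, this is the length of the input.

As in [BP08], the guarantee is a probability of success, with polynomial dependence on $\varepsilon^{-1}$. We do not claim these bounds for the average running time of an algorithm that never fails. We do not treat unequal degrees, and we have not optimized the exponent $C$.

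Section 2 collects notation and standard estimates. Section 3 analyzes the descent, and Section 4 studies the point where it ends. Section 5 proves Theorem 2, and hence Theorem 1. Section 6 proves Corollary 3.

## 2 Basic Notation

The letter $C$ denotes absolute constants, which may change from line to line. Put
$$\Lambda:=C_0\,\varepsilon^{-1}(\log n)^2,\qquad \tau:=1/\Lambda,$$
with $C_0$ large. We write $x\lesssim y$ for $x\le\Lambda^Cy$. By the choice of the constants in Theorem 2, every power of $\Lambda$ that occurs is smaller than $n^{1/10}$. "With high probability" means with probability at least $1-n^{-5}$. We use $\Lambda^C$ such events and intersect them without comment. We shall obtain failure probability $C\varepsilon$, which suffices.

A Gaussian array of variance $v$ has independent centered complex Gaussian entries of variance $v$. It is *standard* if $v=1$.

### 2.1 The chart

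For $w\in\mathbb C^n=e_0^\perp$, let $F(w):=f(e_0+w/\sqrt d)$. The components of $F$ are independent, with covariance $\xi(\langle w,w'\rangle)$, where
$$\xi(q):=(1+q/d)^d=\textstyle\sum_m c_m^2q^m,\qquad c_0=c_1=1,\quad c_2^2\ge1/4 .$$
For $q\ge0$ we have $1/2\le\xi''\le\xi'\le\xi\le(\xi')^2$ and $q\le\xi$. Also $\xi'''/\xi''\le\xi''/\xi'$, and the latter ratio is decreasing.

**Lemma 4** *If $q\ge1$ and $\xi(q)\lesssim1$, then with high probability $\|D^jF(w)\|\lesssim\sqrt n$ for all $j\le3$ and $|w|^2\le q$.*

*Proof.–* Write $F(w)=\sum c_mG_m(w,\dots,w)$ with standard Gaussian tensors $G_m$. By a net argument, with high probability $\|G_m\|\le C(m+1)\sqrt n$ for all $m$. By Cauchy–Schwarz,
$$\sum c_m(m+1)^4q^{m/2}\le\xi(q+1)^{1/2}\Big(\sum(m+1)^8\big(\tfrac q{q+1}\big)^m\Big)^{1/2}\lesssim1.\qquad\blacksquare$$

### 2.2 Norms adapted to a matrix

Let $M$ be a linear map from a subspace of $\mathbb C^n$ to $\mathbb C^n$, with $\|M\|\le n$, and let $\eta\ge1/n$. The *right*, *left* and *dual* norms are
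$$\|a\|_{M,\eta}:=|(M^*M+\eta^2)^{1/4}a|,\quad \|u\|'_{M,\eta}:=|(MM^*+\eta^2)^{1/4}u|,\quad \|y\|^*_{M,\eta}:=|(MM^*+\eta^2)^{-1/4}y|.$$
The *$(M,\eta)$-norm* of a linear or bilinear map is its norm from the right norm to the dual norm. It decreases as $\eta$ grows. A right vector $a$ is *$\eta$-low* if $|Ma|\le\eta|a|$, and a left vector $u$ is $\eta$-low if $|M^*u|\le\eta|u|$.

The first three facts below follow from the singular value decomposition, and hold symmetrically for left vectors. The fourth follows from the operator monotonicity and concavity of the square root.

- **(N1)** $\|a\|_{M,\eta}\ge\eta^{1/2}|a|$, and $\|a\|_{M,\eta}\le2\eta^{1/2}|a|$ if $a$ is $\eta$-low. For $\eta'\ge\eta$, $\|a\|_{M,\eta}\le\|a\|_{M,\eta'}\le(\eta'/\eta)^{1/2}\|a\|_{M,\eta}$.
- **(N2)** $\|a\|_{M,\eta}\le\eta^{1/2}|a|+\|Ma\|^*_{M,\eta}$.
- **(N3)** Every $a$ is a sum of vectors $a^{(i)}$, $i\ge0$, with $a^{(i)}$ $2^i\eta$-low and $\sum(2^i\eta)^{1/2}|a^{(i)}|\le C\sqrt{\log n}\,\|a\|_{M,\eta}$.
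- **(N4)** Restricting $M$ to a subspace increases the right and dual norms, and decreases the left norm.

**Lemma 5** *Let $M,M'$ be defined on $W,W'$. Suppose that $M'-M$, on $W\cap W'$, has $(M,\eta)$-norm at most $1/2$.*

1. *If $W'\subseteq W$, then $\|a\|_{M,\eta}\lesssim\|a\|_{M',\eta}$ on $W'$.*
2. *If $W\subseteq W'$, then $\|u\|'_{M,\eta}\lesssim\|u\|'_{M',\eta}$.*
3. *If $W=W'$ and the norm of $M'-M$ is at most $1/\Lambda$, the reverse inequalities also hold.*

*Proof.–* Let $\eta'\ge\eta$ and let $a$ be $\eta'$-low for $M'$. By (N2), $\|a\|_{M,\eta'}\le2\eta'^{1/2}|a|+\frac12\|a\|_{M,\eta'}$. Thus $\|a\|_{M,\eta}\le4\eta'^{1/2}|a|$, and (N3) for $M'$ gives item 1, with a factor $C\sqrt{\log n}$. Item 2 is symmetric. In item 3, the first two items show that $M'-M$ has $(M',\eta)$-norm at most $C\log n/\Lambda\le1/2$, so the roles can be exchanged. ■

### 2.3 Gaussian estimates

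Let $\mathfrak B(v)$ be a Brownian motion of complex $n\times n$ matrices, of variance $v$ at time $v$.

**Lemma 6** *With high probability the following holds for all $v\in[1/2,\Lambda^3]$, all $\eta\ge\Lambda^9/\sqrt n$, and every $M$ that agrees with $\mathfrak B(v)$ on a subspace of codimension at most $\Lambda^7$.*

1. *The traces of $(MM^*+\eta^2)^{-1}$ and $(M^*M+\eta^2)^{-1}$ are at most $C\sqrt{n/v}/\eta$. If $\eta\le\sqrt{nv}/2$, they are at least $\sqrt{n/v}/(C\eta)$.*
2. *The traces of $(MM^*+\eta^2)^{-1/2}$ and $(M^*M+\eta^2)^{-1/2}$ are $\lesssim\sqrt n$.*
3. *If $\Lambda^{10}/(4\sqrt n)\le\eta\le\sqrt n$, then $M$ has at least $\eta\sqrt n/\Lambda^2$ singular values below $\eta$.*

*Proof.–* Let $G$ be a standard $n\times n$ matrix, $S=(GG^*+\eta^2)^{-1}$ and $X(\eta)=\eta^2\operatorname{tr}S$. Gaussian integration by parts gives $\mathbb E\operatorname{tr}G^*SG=\mathbb E[\operatorname{tr}S\,(n-\operatorname{tr}G^*SG)]$, that is,
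$$\mathbb EX^2=\eta^2(n-\mathbb EX).$$
The squared singular values of $G$ form a determinantal process with a projection kernel [For10, Ch. 5], and $X$ is a linear statistic of a function with values in $[0,1]$. Hence $\operatorname{Var}X\le\mathbb EX$. Since $\det(I+A)\le e^{\operatorname{tr}A}$ for Hermitian $A\ge-I$, we also have $\mathbb Ee^{\theta X}\le\exp((e^\theta-1)\mathbb EX)$ for real $\theta$.

For $\Lambda/\sqrt n\le\eta\le\sqrt n/2$ it follows that $\eta\sqrt n/2\le\mathbb EX\le\eta\sqrt n$, and that $X$ is within a factor $4$ of its mean with probability $1-2e^{-\Lambda/C}$. For larger $\eta$ the upper bound is trivial.

Rescale, and take a union bound over fine grids of $v$ and $\eta$. By interlacing, passing from $\mathfrak B(v)$ to $M$ changes $X$ by at most $C\Lambda^7$. This proves item 1, and item 2 follows by a dyadic sum. Item 3 follows from $X(\eta)\le\#\{\sigma_i\le A\eta\}+2A^{-2}X(A\eta)$, with $A$ a large constant. ■

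**Lemma 7** *Let $G$ be a standard Gaussian $j$-linear form, $j\le3$, and let $\eta\ge n^{-1/2}$. Let $D_1,\dots,D_j$ be fixed matrices with $\|D_i\|\le\eta^{-1/2}$ and $\|D_i\|_F\lesssim n^{1/4}$. With high probability, $G(D_1\cdot,\dots,D_j\cdot)$ has norm $\lesssim n^{1/4}\eta^{-(j-1)/2}$.*

*Proof.–* The Sudakov–Fernique inequality bounds the expected norm by $C\sum_i\|D_i\|_F\prod_{l\ne i}\|D_l\|$. The norm is an $\eta^{-j/2}$-Lipschitz function of $G$, so Gaussian concentration applies (see [Ver18] for both tools). ■

By item 2 of Lemma 6, the inverses of the weights of Section 2.2 qualify as the $D_i$. By (N1), dyadic values of $\eta$ suffice.

## 3 The Descent

### 3.1 Blurred observations

The descent produces $w_0=0$ and $w_t=w_{t-1}+\delta_t$ for $t\le T$. Here $\delta_t=\sqrt{\beta_t}\,e_t$, the vectors $e_1,\dots,e_T$ are orthonormal, and the $\beta_t$ are deterministic. We put $\beta_0:=\beta_1$, and we shall have $\beta_{t-1}\le2\beta_t$. Let $W_t=\{e_1,\dots,e_t\}^\perp\subseteq\mathbb C^n$, let $\Pi_t$ be the projection onto $W_t$, and put
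$$q_t:=|w_t|^2,\qquad r_t:=F(w_t),\qquad J_t:=DF(w_t),\qquad A_t:=J_t|_{W_t}.$$

Let $\mathcal F_t$ be generated by the restrictions of $F$ and $DF$ to $W_t^\perp$ and by the random choices up to time $t$. The vector $e_{t+1}$ will be $\mathcal F_t$-measurable. By unitary invariance and induction, given $\mathcal F_t$, the terms of $F$ of degree at least two in the variables of $W_t$ keep their original law. Hence, given $\mathcal F_{t-1}$, the arrays
$$n_t:=r_t-r_{t-1}-A_{t-1}\delta_t,\qquad N_t:=A_t-A_{t-1}|_{W_t}$$
are independent and Gaussian. Their variances are $\xi(q_t)-\xi(q_{t-1})-\beta_t\xi'(q_{t-1})\ge\beta_t^2/4$ and $\xi'(q_t)-\xi'(q_{t-1})\ge\beta_t/2$. We put $n_0:=r_0$ and $N_0:=A_0$.

Let $X$ be a Gaussian array of variance $v$, let $v'\le v/2$, and let $G$ be an independent standard array. Then
$$X':=(v'/v)X+\sqrt{(1-v'/v)v'}\;G$$
has variance $v'$ and is independent of $X-X'$. In this way the algorithm splits off from $n_t$ a part $h_t$ of variance $\beta_t^2/8$, and from $N_t$ a part $H_t$ of variance $\beta_t/4$. It chooses its steps by looking only at
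$$\hat r_t:=r_t-h_t,\qquad \hat A_t:=A_t-H_t .$$
Let $\mathcal O_t$ be generated by these observations up to time $t$, together with the random choices that are not used for blurring.

**Lemma 8** *Given $\mathcal O_t$, the arrays $h_t,H_t$ are independent and Gaussian, with the variances above. Given $\mathcal O_{t-1}$, the differences*
$$\hat r_t-\hat r_{t-1}-\hat A_{t-1}\delta_t\qquad\text{and}\qquad \hat A_t-\hat A_{t-1}|_{W_t}$$
*are independent Gaussian arrays. The first has variance at most $C\xi''(q_t)\beta_t^2$. The second has variance $u_t:=\xi'(q_t)-\xi'(q_{t-1})+(\beta_{t-1}-\beta_t)/4$.*

*Proof.–* The observations at time $t$ depend only on $\mathcal F_{t-1}$, $n_t-h_t$ and $N_t-H_t$, which gives the first claim. The two differences equal $h_{t-1}+H_{t-1}\delta_t+(n_t-h_t)$ and $H_{t-1}|_{W_t}+(N_t-H_t)$. Finally, $H_{t-1}\delta_t$ is independent of $H_{t-1}|_{W_t}$. ■

Complete the matrix increments by independent noise on the missing columns, and interpolate by Brownian bridges. We obtain a Brownian motion $\mathfrak B$ with
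$$\hat A_t=\mathfrak B(\xi'(q_t)-\beta_t/4)|_{W_t},\qquad A_t=\mathfrak B(\xi'(q_t))|_{W_t}.$$
So Lemma 6 applies to $\hat A_t$, $A_t$ and $J_t$.

### 3.2 The steps

Let $a\ge1$ be an absolute constant, fixed in (3) below. Put $\kappa:=1/(100a)$, $\alpha:=2a\tau$ and $\varsigma:=\Lambda^{10}/\sqrt n$.

In the *first phase*, $\beta_t:=\Lambda^{-2}$. This phase ends at the first time $T_1$ with $\xi'(q_{T_1})\ge\Lambda^2$. Put $s:=\xi'(q_{T_1})\le2\Lambda^2$ and $s_2:=\xi''(q_{T_1})$. In the *second phase*,
$$\lambda_t:=\frac\kappa{10}\sqrt{ns}\,(1-\kappa\tau)^{t-T_1-1},\qquad \beta_t:=\frac{\tau\lambda_t\sqrt s}{s_2\sqrt n}.$$
The final time $T$ is the last one with $\lambda_t\ge\Lambda^{11}/\sqrt n$.

> **Step $t$.** Write $\hat A=\hat A_{t-1}$ and $\hat r=\hat r_{t-1}$.
>
> - Choose a unit vector $v\in W_{t-1}$ with $|\hat Av|\le\varsigma$.
> - In the first phase put $\delta^c:=0$. In the second put $\delta^c:=-\alpha\hat A^*(\hat A\hat A^*+\lambda_t^2)^{-1}\hat r$.
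> - Put $\delta_t:=\delta^c+yv$, with $y\ge0$ such that $|\delta_t|^2=\beta_t$.

If there is no such $v$, or if $|\delta^c|^2>\beta_t$, the algorithm fails. For the analysis it then continues along arbitrary directions. Otherwise $y\le2\sqrt{\beta_t}$.

We have $q_{T_1}\le4\Lambda^4$, and so $T+1\le\Lambda^7$. The second phase increases $q$ by at most $s/(10s_2)$. During it, therefore, $\xi'\in[s,2s]$, $\xi''\in[s_2,2s_2]$ and $u_t\in[s_2\beta_t/2,3s_2\beta_t]$. With $b_t:=\sqrt n\,\beta_t$ we also have
$$\xi(q_T+1)\lesssim1,\qquad \sum_{l\ge t}\beta_l\lesssim\beta_t,\qquad \lambda_t\lesssim b_t\lesssim\lambda_t\ \ (t>T_1),\qquad n^{-1}\lesssim\beta_T\lesssim n^{-1}.\tag{1}$$

### 3.3 Convergence

**Proposition 9** *With probability at least $1-\varepsilon$, no step fails, and*
$$\|\delta_t\|_{\hat A_{t-1},\eta}\lesssim(\eta\beta_t)^{1/2},\qquad \|\hat r_T\|^*_{\hat A_T,\lambda_T}\lesssim n^{-3/4}.\tag{2}$$
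*The first bound holds for all $\eta\ge\varsigma$ in the first phase, and for all $\eta\ge\lambda_t$ in the second.*

*Proof.–* The vectors $v$ exist by item 3 of Lemma 6. By Lemma 8, $\hat r_{T_1}$ is the sum of a Gaussian vector of variance at most $1+C\Lambda^{-2}s\le C$ and a vector of norm at most $T\varsigma$. Thus $|\hat r_{T_1}|^2\le Cn$ with high probability.

For the second phase, put $I:=\lceil2\log_2n\rceil$ and
$$\Psi_\eta(M,r):=r^*(MM^*+\eta^2)^{-1}r,\qquad \Phi_\lambda:=\sum_{i=0}^I2^i\Psi_{2^i\lambda},\qquad X_t:=\frac{\Phi_{\lambda_{t+1}}(\hat A_t,\hat r_t)}{\beta_{t+1}}.$$
Then $X_{T_1}\le C$. Fix $t$, drop it from $\lambda,\beta,u$, and condition on $\mathcal O_{t-1}$. Assume $X_{t-1}\le c_0\Lambda$, where $c_0$ is a small constant. Then $|\delta^c|^2\le\alpha^2\Phi_\lambda\le4a^2c_0\tau\beta$, so the step does not fail.

*Removing a column.* Put $A_-:=\hat A|_{W_t}$, so that $A_-A_-^*=\hat A\hat A^*-(\hat Ae_t)(\hat Ae_t)^*$. For $\eta\ge\lambda$,
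$$\chi:=\Psi_\eta(\hat A,\hat Ae_t)\le2|\delta^c|^2/\beta+8\varsigma^2/\lambda^2\le\tau/(100a).$$
Hence $\Psi_\eta(A_-,\cdot)\le(1-\chi)^{-1}\Psi_\eta(\hat A,\cdot)$.

*Adding the matrix noise.* Let $Y$ be the Brownian motion that leads from $A_-$ to $\hat A_t$ in time $u$. Put $S=(YY^*+\eta^2)^{-1}$ and $S'=(Y^*Y+\eta^2)^{-1}$. By Itô's formula, $S$ has drift
$$(\operatorname{tr}S)\,SYY^*S-(\operatorname{tr}S')\,\eta^2S^2 .$$
Suppose that $\operatorname{tr}S\le m_+$ and $\operatorname{tr}S'\ge m_-$, with $m_-\le m_+$, for parameters in $[\eta,2\eta]$. By Lemma 6 we can fix $a$ so that we may take
$$u\,m_+=a\tau\ \text{ for all }\eta\ge\lambda,\qquad u\,m_-=\tau/a\ \text{ for }\eta=\lambda,\qquad m_-=0\ \text{ for }\eta>\lambda.\tag{3}$$
We stop the process, and discard the outcome, as soon as a trace bound of Lemma 6 fails for $Y$.

Let the parameter decrease from $\eta e^{um_+}$ to $\eta$ at relative rate $m_+$. This adds $2m_+\eta^2S^2$ to the drift. Since $S=SYY^*S+\eta^2S^2$, the total drift is at most $(2m_+-m_-)S$. So for every fixed vector $r$,
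$$\mathbb E\,\Psi_\eta(\hat A_t,r)\le e^{u(2m_+-m_-)}\,\Psi_{\eta e^{um_+}}(A_-,r).$$

*The net effect.* Consider a left singular vector of $\hat A$ with singular value $\sigma\ge0$, and put $x:=\sigma^2/(\sigma^2+\lambda^2)$. Apart from the factor $(1-\chi)^{-1}$, the two estimates above multiply its weight $1/(\sigma^2+\eta^2)$ by
$$e^{-um_-}\frac{\sigma^2+\eta^2}{\sigma^2e^{-2a\tau}+\eta^2}\le e^{-um_-+2a\tau x}.$$
The correction $\delta^c$ multiplies the square of the corresponding component of $\hat r$ by $(1-\alpha x)^2\le e^{-4a\tau x}$.

If $\sigma\ge\lambda$, the product of the two factors is at most $e^{-a\tau}$. If $\sigma<\lambda$, it is at most $1$ for all $i$, and at most $e^{-\tau/a}$ for $i=0$; that term carries at least a quarter of the weight in $\Phi_\lambda$. So the expectation of $\Phi_\lambda(\hat A_t,\hat r+\hat A\delta^c)$ is at most $(1-\chi)^{-1}(1-\tau/(5a))\,\Phi_\lambda(\hat A,\hat r)$.

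The vector $y\hat Av$ costs a factor $1+\tau/(50a)$ and an additive term $C\beta\varsigma^2/(\tau\lambda^2)\le C\tau\beta$. The vector noise adds at most $Cs_2\beta^2I\sqrt{n/s}/\lambda\le C\tau\beta\log n$. Updating $\lambda$ and $\beta$ costs a factor $(1-\kappa\tau)^{-3}$. Altogether,
$$\mathbb E[X_t\mid\mathcal O_{t-1}]\le X_{t-1}+C\tau\log n .$$

The second phase has $O(\Lambda\log n)$ steps. By the maximal inequality for nonnegative supermartingales, $X_t$ exceeds $c_0\Lambda$ at some time with probability at most $C(\log n)^2/\Lambda\le\varepsilon/2$.

Finally, $(\|r\|^*_{M,\lambda})^2\le C\lambda\,\Phi_\lambda(M,r)$. This gives the second bound in (2). It also gives $\|\delta^c\|_{\hat A,\eta}\le(\eta/\lambda)^{1/2}\alpha\|\hat r\|^*_{\hat A,\lambda}\lesssim(\eta\beta)^{1/2}$. As $v$ is $\eta$-low, the first bound follows. ■

## 4 A Series of Estimates at the Endpoint

Put $J:=J_T$. The algorithm makes one more observation, $\tilde J:=J+\sqrt{\beta_T}\,G$, where $G$ is a new standard matrix. In this section we control $F$ near $w_T$ in all directions, including $e_1,\dots,e_T$.

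### 4.1 From blurred data to hidden noise

**Lemma 10** *There is $\nu\ge\Lambda^{-C}$ such that the following decompositions hold, on an enlarged probability space, with $x:=w-w_T$.*

1. *For each $1\le i\le T$, given $\mathcal O_T$,*
$$F(w)=F^\circ(w)+\nu\sqrt{\beta_i}\,\langle x,e_i\rangle\,G_0 .$$
2. *Given $\mathcal O_T$ and $\tilde J$,*
$$F(w)=F^\circ(w)+\nu\big(\beta_TG_0+\sqrt{\beta_T}\,G_1x+G_2(x,x)\big).$$

*In each case the $G_j$ are standard arrays, independent of each other and of $F^\circ$.*

*Proof.–* The observations are adaptively chosen linear functionals of the Gaussian vector formed by $F$ and the blurring noises. The same functionals are applied to every row. So, given the observations, the rows are independent Gaussians. Their covariance is the projection onto the common kernel $\mathcal N$ of these functionals in the Cameron–Martin space of one row.

It therefore suffices to lift the indicated polynomials $p$ linearly to $\mathcal N$, by a map of norm $\lesssim1$. Let $p$ have coefficients of norm one. Its own Cameron–Martin norm is $\lesssim1$, because $c_2^2\ge1/4$ and $|w_T|\lesssim1$.

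By (1), $|w_t-w_T|^2\lesssim\beta_t$. In case 2, adding $p$ to a row thus changes that row of $\hat r_t$ by $\lesssim\beta_t$, of $\hat A_t$ by $\lesssim\sqrt{\beta_t}$, and of $\tilde J$ by at most $\sqrt{\beta_T}$. In case 1 the first two bounds hold for $t<i$, since $\beta_i\lesssim\beta_t$, and nothing changes for $t\ge i$.

The blurring noises have amplitudes at least $\beta_t/4$, $\sqrt{\beta_t}/3$ and $\sqrt{\beta_T}$, respectively. So a linear shift of these noises, of norm $\lesssim1$, cancels all the changes. ■

### 4.2 From hidden noise to the old directions

Write $a_i:=\langle a,e_i\rangle$. Low vectors have small components along the directions used early.

**Lemma 11** *With high probability, for all $\eta\ge\lambda_T$, all $i$, and every $a$ that is $\eta$-low for $J$,*
$$b_i^{1/2}|a_i|\lesssim\eta^{1/2}|a|.$$

*Proof.–* We may assume that $\eta$ is dyadic and at most $\sqrt n$, as $b_i\lesssim\sqrt n$. Let $M$ be $J$ with its column along $e_i$ replaced by zero. Let $P$ project onto the left singular vectors of $M$ with singular value at most $\eta$. By Lemma 6, $P$ has rank $m\ge\eta\sqrt n/\Lambda^2$.

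In item 1 of Lemma 10, $P$ depends only on $F^\circ$, while $Je_i$ contains the term $\nu\sqrt{\beta_i}\,G_0$. Hence $|PJe_i|\ge\nu\sqrt{\beta_im}/2$ with high probability. Now $|a_i|\,|PJe_i|\le|PJa|+|PMa|\le2\eta|a|$. ■

### 4.3 From the old directions to the second derivative

**Proposition 12** *There is $\eta_T\lesssim n^{-1/2}$ such that, with probability at least $1-2\varepsilon$, the following holds for all $\eta\ge\eta_T$. We have $\|r_T\|^*_{J,\eta}\lesssim n^{-3/4}$, and the $(J,\eta)$-norm of $D^2F(w_T)$ is $\lesssim n^{1/4}/\eta$.*

*Proof.–* Assume the conclusions of Lemmas 4, 6 and 11 and of Proposition 9. Put $Q_j:=D^2F(w_j)$. Lemma 7 gives the following bounds with high probability, for all $j$ and all $\eta\ge\lambda_T$.

First, given $\mathcal F_j$, the restriction of $Q_j$ to $W_j\times W_j$ is a symmetrized Gaussian tensor of variance $\lesssim1$. Hence
$$|u^*Q_j(\Pi_ja,\Pi_jb)|\lesssim n^{1/4}\eta^{-1}\|u\|'_{A_j,\eta}\|a\|_{J_j,\eta}\|b\|_{J_j,\eta}.\tag{4}$$
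Second, for $t>j$, the map $\hat A_t-A_j$ on $W_t$ is the restriction of a later increment of $\mathfrak B$, of variance $\lesssim\beta_j$. So its $(A_j,\eta)$-norm is $\lesssim(b_j/\eta)^{1/2}$. By Lemma 8, the $(\hat A_j,\eta)$-norm of $H_j$ obeys the same bound, and $\|h_T\|^*_{\hat A_T,\eta}\lesssim n^{-3/4}$.

Put $\eta_j:=\Lambda^{C_1}b_j$, with $C_1$ large. The implied constants in (5), (6) and (7) below do not depend on $C_1$. The bound for $r_T=\hat r_T+h_T$ follows from (2) and item 2 of Lemma 5, applied to $\hat A_T$ and $J$.

*The later steps.* Let $\eta\ge\eta_j$ and $t>j$. By (N4), Lemma 5 (item 3 if $t=j+1$, and item 1 otherwise) and (2),
$$\|\delta_t\|_{J_j,\eta}\le\|\delta_t\|_{A_j,\eta}\lesssim\|\delta_t\|_{\hat A_{t-1},\eta}\lesssim(\eta\beta_t)^{1/2}.$$
Therefore
$$\|e_{j+1}\|_{J_j,\eta}\lesssim\eta^{1/2},\qquad \|w_t-w_l\|_{J_j,\eta}\lesssim(\eta\beta_l)^{1/2}\quad(j\le l\le t).\tag{5}$$

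*Left vectors.* Let $\eta\ge\eta_j$ and $t\ge j$. By Lemma 4 and (1), $J_t-J_j$ differs from $Q_j(w_t-w_j,\cdot)$ by an operator of Euclidean norm $\lesssim b_j$. So (4) and (5) give
$$\|(J_t-J_j)\Pi_ja\|^*_{A_j,\eta}\lesssim(b_j/\eta)^{1/2}\|a\|_{J_j,\eta}.\tag{6}$$
We take $C_1$ so large that the full factor on the right, including its implied constant, is at most $1/2$. By (N4) and item 2 of Lemma 5,
$$\|u\|'_{A_j,\eta}\lesssim\|u\|'_{J_t,\eta}.\tag{7}$$

*Right vectors.* Let $\eta\ge\eta_j$, and let $a$ be $\eta$-low for $J$. We claim that
$$\|a\|_{J_j,\eta}\lesssim\eta^{1/2}|a|.\tag{8}$$
Write
$$J_ja=Ja-(J-J_j)\Pi_ja-\sum_{i\le j}a_i(J-J_j)e_i .$$
By (N2), (N4) and (6), the claim will follow from Lemma 11 once we show that
$$\|(J-J_j)e_i\|^*_{J_j,\eta}\lesssim(\eta+b_i)^{1/2}\qquad(i\le j).$$
By Lemma 4, $(J-J_j)e_i$ differs from $Q_{i-1}(e_i,w_T-w_j)$ by a vector of length $\lesssim(b_ib_j)^{1/2}$. The dual norm of that vector is $\lesssim b_i^{1/2}$. Put $\eta':=\max(\eta,\eta_{i-1})\lesssim\eta+b_i$. Apply (4), (5) and (7) at time $i-1$ with parameter $\eta'$, and then (N1):
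$$|u^*Q_{i-1}(e_i,w_T-w_j)|\lesssim b_j^{1/2}\|u\|'_{J_j,\eta'}\le\eta'^{1/2}\|u\|'_{J_j,\eta}.$$
This proves (8).

*The second derivative.* Put $Q:=Q_T$. Let $u,a,b$ be unit vectors that are $\eta$-low for $J$, with $\eta\ge\eta_j$. We have $\|Q-Q_j\|\lesssim(n\beta_j)^{1/2}\le(\sqrt n\,\eta)^{1/2}$. So (4), (5), (7) and (8) give
$$|u^*Q(\Pi_ja,\Pi_jb)|+|u^*Q(e_{j+1},\Pi_jb)|+|u^*Q(e_{j+1},e_{j+1})|\lesssim(\sqrt n\,\eta)^{1/2},\tag{9}$$
where the last two terms are omitted if $j=T$.

Now let $\eta\ge\eta_T$, and let $j$ be the first index with $\eta_j\le\eta$. Expand
$$Q(a,b)=Q(\Pi_ja,\Pi_jb)+\sum_{i\le j}\big[a_iQ(e_i,\Pi_{i-1}b)+b'_iQ(e_i,\Pi_{i-1}a)-a_ib'_iQ(e_i,e_i)\big],$$
where $b'_i:=\langle b,e_i\rangle$. For $i\le j$ the three vectors are also $\eta_{i-1}$-low. So (9) applies at time $i-1$ with parameter $\eta_{i-1}$, while Lemma 11 gives $|a_i|,|b'_i|\lesssim(\eta/\eta_{i-1})^{1/2}$. Thus
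$$|u^*Q(a,b)|\lesssim(\sqrt n\,\eta)^{1/2}.$$

Finally, decompose arbitrary vectors by (N3). For pieces with parameters $\eta',\eta'',\eta'''\ge\eta$, apply the last bound with the largest of the three, which is at most $\eta'\eta''\eta'''/\eta^2$. Summing gives the proposition. ■

## 5 The Final Stretch

### 5.1 Reduction to polylogarithmic dimension

Choose $k$ uniformly in $[\Lambda^{C_2},2\Lambda^{C_2}]$, with $C_2$ large, and put $\lambda:=k/\sqrt n$. From $\tilde J$, the algorithm computes a matrix $\hat J$ within $n^{-10}$ of $\tilde J$. It also computes the right and left singular subspaces $V,U$ of $\hat J$ that belong to the singular values below $\lambda$ (see Section 6). Their common dimension $K$ satisfies $1\le K\lesssim k$, by Lemma 6 applied to $\mathfrak B$ continued by the increment $\sqrt{\beta_T}\,G$.

By Lemma 7, the $(J,\lambda)$-norm of $\hat J-J$ is $\lesssim k^{-1/2}$. So Lemma 5 transfers Proposition 12 to $\hat J$. Hence there is $\Gamma=\Lambda^C$, with $C$ independent of $C_2$, such that in the $(\hat J,\lambda)$-norms
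$$\|r_T\|^*\le\Gamma n^{-3/4},\qquad \|J-\hat J\|\le\Gamma k^{-1/2},\qquad \|D^2F(w_T)\|\le\Gamma n^{1/4}/\lambda .$$
Also $\|D^3F\|\le\Gamma\sqrt n$ near $w_T$, in the Euclidean norm.

Put $R:=\sqrt{k/n}/(100\Gamma)$ and $E(x):=F(w_T+x)-\hat Jx$. On the ball $\|x\|_{\hat J,\lambda}\le4\sqrt\lambda R$, Taylor's formula shows that $DE$ has $(\hat J,\lambda)$-norm at most $1/4$. The inverse of $\hat J:V^\perp\to U^\perp$ has norm at most $\sqrt2$ from the dual norm to the right norm. So, for $z\in V$ with $|z|\le R$, the map
$$y\longmapsto y-\hat J^{-1}P_{U^\perp}F(w_T+z+y)\tag{10}$$
is a contraction, of ratio at most $1/2$, of the ball $\|y\|_{\hat J,\lambda}\le2\sqrt\lambda R$ in $V^\perp$. Its fixed point $y(z)$ is holomorphic in $z$. Put
$$h_*(z):=P_UF(w_T+z+y(z)).$$
The zeros of $h_*$ give zeros of $F$. We have $|h_*|\le C\lambda R$ and $|h_*(0)|\le C\Gamma\sqrt k/n$. Computing $h_*$ to $b$ bits takes $O(b+\log n)$ evaluations of $F$.

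In item 2 of Lemma 10, keep only the part of the noise that has values in $U$ and depends only on $P_Vx$, and absorb the rest into $F^\circ$. Then $y(z)$ depends only on $F^\circ$. Identify $U$ and $V$ with $\mathbb C^K$, and put $h(z):=h_*(Rz/2)/(C\lambda R)$. On the unit ball,
$$h(z)=h^\circ(z)+\nu_0G_0+\nu_1G_1z+\nu_2G_2(z,z),\tag{11}$$
where the $G_j$ are standard and independent of $h^\circ$, and $1\lesssim\nu_j$.

By Cauchy's estimates, $h$, $Dh$ and $D^2h$ are bounded by $1$. Moreover $|h(0)|/\nu_2\le C\Gamma^3/(\nu\sqrt k)$, which is at most $\varepsilon/30$ if $C_2$ is large. This fixes $C_2$.

### 5.2 A walk on a curve

**Proposition 13** *Let $h$ be given by (11) on the unit ball of $\mathbb C^K$, with $h^\circ$ fixed and holomorphic. Let $0<\nu_*\le\min(\nu_0,\nu_1,\nu_2,\varepsilon)$ and $L_1:=CK\log(K/\nu_*)$. Let $\mathcal A$ be the event that $h,Dh,D^2h$ are bounded by $1$ and $|h(0)|\le\varepsilon\nu_2/30$.*

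*There is a randomized procedure that uses $(K/\nu_*)^C$ evaluations of $h$, each to $(K/\nu_*)^C$ bits, and has the following property. On $\mathcal A$, outside an event of probability $C\varepsilon$, it returns $z$ with*
$$|z|\le0.9,\qquad |h(z)|\le e^{-9L_1},\qquad \sigma_{\min}(Dh(z))\ge e^{-L_1}.$$

*Proof.–* Put $L:=10L_1$ and $L_2:=CL^2/\varepsilon$.

*All near-zeros are well conditioned.* Let $\theta:=e^{-L_1}$. At a fixed point, use $G_1$ and then $G_0$. The probability that both $\sigma_{\min}(Dh)\le2\theta$ and $|h|\le2\theta$ is at most $K^2(2\theta/\nu_*)^{2K+2}$. A $\theta$-net of the ball has $(3/\theta)^{2K}$ points. So, on $\mathcal A$ and outside probability $\varepsilon$, every point with $|h|\le\theta$ has $\sigma_{\min}(Dh)\ge\theta$. It remains to make $|h|$ small, and we may assume $|h(0)|>e^{-L+1}$.

*Brownian motion finds a near-zero.* Let $\varphi$ be the component of $h$ along $h(0)$, and let $g$ collect the other $K-1$ components in an orthonormal basis. Then $g(0)=0$. Given $G_0$, the terms of $\varphi$ coming from $G_1,G_2$ are independent of $g$.

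Write $z=(x,z')$ with $x\in\mathbb C$, and put $P:=\det(\partial g/\partial z')$. On $\mathcal A$ we have $|P|\le1$, $P$ is $K$-Lipschitz, and $\sigma_{\min}(\partial g/\partial z')\ge|P|$. Because of $G_1$, $|P(0)|\ge e^{-L_1}$ outside probability $\varepsilon$.

On the curve $\mathcal C:=\{g=0,\ P\ne0\}$, the function $x$ is a local coordinate. Lift a planar Brownian motion in $x$ to a path $z_t$ on $\mathcal C$ that starts at $0$. Let $\vartheta$ be its exit time from
$$\Omega:=\mathcal C\cap\{|z|<1/2,\ |P|>e^{-L_2}\}.$$
This path depends only on $g$. We write $\mathbf P,\mathbf E$ for its law.

The process $\log|P(z_t)|$ is a bounded martingale up to $\vartheta$. So the path exits through $|P|=e^{-L_2}$ with probability at most $L_1/L_2$. In that case $|z_\vartheta|\ge e^{-L_1}/(2K)$. Therefore $\mathbf E\log|z_\vartheta|\ge-1$.

For fixed $z$, the value $\varphi(z)$ contains an independent Gaussian term of standard deviation $\nu_2|z|^2$. So $\nu_2|z|^2/|\varphi(z)|$ has mean at most $\sqrt\pi$. By the inequalities of Jensen and Markov, outside probability $2\varepsilon$,
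$$\mathbf E\log|\varphi(z_\vartheta)|\ge\log(\varepsilon\nu_2)-2\ge\log|\varphi(0)|+1 .$$
Let $\vartheta'$ be the first time with $|\varphi|=e^{-L}$. Since $|\varphi|\le1$, optional stopping gives
$$\log|\varphi(0)|\ge\mathbf E\log|\varphi(z_\vartheta)|-L\,\mathbf P(\vartheta'<\vartheta).$$
Thus
$$\mathbf P(\vartheta'<\vartheta)\ge1/L.\tag{12}$$

*One move.* The procedure samples this path at its exits from successive discs. It stores $x$ exactly, and $z'$ to high precision. Its approximate stopping test is chosen to have two properties:

- it continues only if $|z|\le0.6$, $|P|\ge e^{-L_2-1}$ and $|\varphi|\ge e^{-L+1}$;
- it stops only if $z\notin\Omega$ or $|\varphi|\le e^{-L+2}$.

Let $\Omega':=\mathcal C\cap\{|z|<0.9,\ |P|>e^{-L_2-2},\ |\varphi|>e^{-L}\}$. Let $\mathfrak r(z)$ be the radius of the largest disc around $x$ that lifts into $\Omega'$ through $z$. At a point where the procedure continues, $e^{-CL_2}\le\mathfrak r\le1$ by the implicit function theorem.

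Let $\psi_j$ be the Taylor coefficients, in the coordinate $x$, of $(z,\log P,\log\varphi)$ along $\mathcal C$, for $1\le j\le m:=CL_2$. Newton's method evaluates the branch on a disc of radius $e^{-CL_2}$. So finite differences give the $\psi_j$ to $L_2^C$ bits with $L_2^C$ evaluations of $h$. Choose $\rho$ with
$$\max_j|\psi_j|\rho^j\le1\le\max_j|\psi_j|(4\rho)^j .$$
We claim that
$$\mathfrak r/(CL_2)\le\rho\le20\,\mathfrak r.\tag{13}$$

On the disc of radius $\mathfrak r$, the map $z$ is bounded and $\log|P|,\log|\varphi|$ lie in $[-CL_2,0]$. So $|\psi_j|\le CL_2\mathfrak r^{-j}$, by the inequalities of Cauchy and Borel–Carathéodory. This is the left half of (13).

For the right half, let $\tilde z,\tilde p,\tilde\phi$ be the Taylor polynomials of $z$, $\log P$ and $\log\varphi$. On the disc of radius $\rho/10$ they vary by at most $1/9$. There, the functions $g(\tilde z)$, $P(\tilde z)-e^{\tilde p}$ and $\varphi(\tilde z)-e^{\tilde\phi}$ are bounded by $3$, and they vanish to order $m+1$ at the center. So they are at most $3\cdot2^{-m}$ on the disc of radius $\rho/20$. By Kantorovich's theorem, the branch extends to this disc and stays within $2^{-m}e^{CL_2}$ of $\tilde z$. It therefore stays in $\Omega'$, which proves (13).

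The procedure moves $x$ to a uniform point of the circle of radius $\rho/40$. It evaluates $\tilde z$ there, and restores the precision by Newton's method.

*The number of moves.* The boundary of the disc of radius $\mathfrak r$ contains a point $x_*$ past which the lift does not extend in $\Omega'$. After the move, $\mathfrak r$ is at most the distance to $x_*$, and at least half its former value. So $\log\mathfrak r$ increases by at most
$$Z:=\log|1-\gamma e^{i\omega}|,$$
where $\omega$ is uniform and $1/(CL_2)\le\gamma\le1/2$.

We have $\mathbf EZ=0$ and $\mathbf EZ^2\ge\gamma^2/2$. Hence $(1-\log\mathfrak r)^2$ grows in expectation by at least $1/(CL_2^2)$ at every move. As it never exceeds $CL_2^2$, the expected number of moves is at most $CL_2^4$.

All the discs used lie in $\Omega'$, so the procedure stops before time $\vartheta'$. If $\vartheta'<\vartheta$, it stops inside $\Omega$, and hence at a point with $|h|=|\varphi|\le e^{-L+2}$. Cut each run after $CL_2^4L$ moves. By (12), a run succeeds with probability at least $1/(2L)$. So $CL\log(1/\varepsilon)$ independent runs suffice. ■

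### 5.3 Proof of Theorem 2

> **Input:** $f\in\mathcal H_{(d)}$ and $\varepsilon$.
>
> - Perform the $T$ steps of Section 3.2.
> - Compute $\hat J,U,V$ as in Section 5.1.
> - Apply Proposition 13 to $h$, which is evaluated through (10).
> - Refine the result by Newton's method, first for $h$ and then for $F$.
>
> **Output:** failure, or the point $e_0+w/\sqrt d\in\mathbb P_n(\mathbb C)$, where $w$ is the last iterate.

The first three stages use $\Lambda^C$ evaluations, and they succeed with probability $1-C\varepsilon$. By Kantorovich's theorem, Newton's method for $h$ then converges to a zero at which $\sigma_{\min}(Dh)\ge e^{-L_1}/2$. This gives a zero $w_*$ of $F$.

The block $V^\perp\to U^\perp$ of $DF(w_*)$ has an inverse of norm at most $C/\lambda$, and its Schur complement is $Dh_*$. Hence $\|DF(w_*)^{-1}\|\le n^Ce^{L_1}$. With $\Lambda^C$ more evaluations we come within $n^{-C}e^{-2L_1}$ of $w_*$. From there, by Lemma 4, Newton's method for $F$ converges quadratically.

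Let $\zeta$ be the projective zero given by $w_*$. Its normalized condition number satisfies
$$\mu_{\rm norm}(f,\zeta)\le\|f\|\,\xi(|w_*|^2)^{1/2}\|DF(w_*)^{-1}\|,$$
and $\|f\|\le2\sqrt N$ with high probability. By [SS93] (see [BCSS98, Ch. 14]), every point at distance at most $1/(Cd^{3/2}\mu_{\rm norm}(f,\zeta))$ from $\zeta$ is an approximate zero of $f$. Since $d\le N$, this distance is reached after $O(\log\log N)$ Newton steps. ■

## 6 From Steps to Arithmetic Operations

*Proof of Corollary 3.–* A monomial involves at most $\min(n+1,d)=O(\log N)$ variables. So, after tabulating the powers of the variables, $f$ and $Df$ are evaluated with $O(N\log^2N)$ operations in parallel time $O(\log N)$. A product of $n\times n$ matrices takes $O(n^3)=O(N)$ operations and parallel time $O(\log n)$. It remains to reduce the linear algebra to such products.

*Inverses.* The Newton–Schulz iteration inverts a matrix of condition number $\mathcal K$, to $b$ bits, with $O(\log\mathcal K+\log b+\log n)$ products. In the descent $\mathcal K\le n^C$. An error $n^{-20}$ in $\delta^c$ is absorbed by the term $yv$ in Proposition 9, provided that $\delta^c$ is projected exactly onto $W_{t-1}$. In (10), an approximate inverse gives the same fixed point. In the last stage $\log\mathcal K\lesssim1$ and $b\lesssim\log N$.

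*Spectral projections.* A threshold drawn uniformly from $[\eta,2\eta]$ is at distance at least $\eta n^{-7}$ from all singular values, with high probability. The iteration $S\mapsto S(3I-S^2)/2$ for the matrix sign then gives the corresponding spectral projections, to $\Lambda^C$ bits, with $O(\log n)$ products.

In the descent we take $\eta=\varsigma/4$, and let $v$ be the normalized longest column of the right projection on $W_{t-1}$. In Section 5.1, $K$ steps of pivoted Gram–Schmidt give orthonormal bases of subspaces $V,U$ very close to the singular subspaces of $\tilde J$. We then put
$$\hat J:=P_U\tilde JP_V+P_{U^\perp}\tilde JP_{V^\perp}.$$

All other work consists of matrix-vector products, the sampling of $O(n^2)$ numbers per step, and $\Lambda^C$ operations in dimension $K$. ■
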